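# The Limits of Gradient Correction in the Geometry of Adaptive Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient correction lets federated learning (FL) exploit similar curvature across clients. In Euclidean geometry, accelerated corrected methods reach error $O(\delta D^2/R^2)$ after $R$ rounds, where $\delta$ measures Hessian dissimilarity and $D$ is the radius of the problem. We show that this guarantee has no counterpart in the $\ell_\infty$ and spectral norms, the geometries associated with Adam and Muon. We consider optimization over a norm ball with exact gradients, full participation and polynomially large dimension. Suppose that the client losses are $L$-smooth and their average is convex. With $K$ local steps per round, the optimal error over all randomized algorithms is then $\delta D^2/R+LD^2/(KR)$, up to a logarithmic factor. Corrected local sign steps attain this rate without moment estimates. We also show that the Euclidean rate remains impossible for deterministic algorithms when every client loss is convex. In that case, if $L/\delta$ may be polynomial in $R$, the worst-case error is $\widetilde\Omega(\delta D^2/R^{3/2})$. The exact exponent for convex clients is left open.

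## 1 Introduction

Local training saves communication in FL, but clients with different data move in different directions. Methods such as `DANE` (Shamir et al., 2014) and `SCAFFOLD` (Karimireddy et al., 2020) counter this drift by adding a correction to each local gradient. The remaining error depends on the difference $\delta$ between local and global Hessians, which can be far smaller than the smoothness constant $L$. In Euclidean geometry, correction can be combined with acceleration. About $\sqrt{\delta D^2/\varepsilon}$ rounds then suffice for accuracy $\varepsilon$ (Kovalev et al., 2022; Jiang et al., 2024).

Large models are often trained in other geometries. Adam is closely tied to the $\ell_\infty$ norm, and Muon to the spectral norm (Bernstein & Newhouse, 2024; Xie et al., 2025). The paper *Gradient Correction in Federated Learning with Adaptive Optimization* brings drift compensation to such optimizers through `FAdamGC`, which corrects each gradient before it enters Adam's moments. That paper asks whether adaptive methods gain as much from correction as SGD does, and whether second moments are needed. Its analysis is Euclidean and does not involve $\delta$. We study both issues in the optimizers' own geometry:

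1. *How much communication can **gradient correction and local steps** save in the $\ell_\infty$ and spectral norms?*

2. *Can any use of **momentum or second moments** recover the accelerated Euclidean rate?*

**Key Challenges.** A single machine cannot accelerate in these norms (Guzmán & Nemirovski, 2015). That result counts gradient queries, and a client can make many queries without communicating. Existing communication lower bounds based on quadratic chains resist local computation, but give only $\delta D^2/R^2$. We need an instance with both kinds of hardness. Requiring convex client losses makes this much more difficult.

**Our Contributions.** All results assume exact gradients queried inside the ball and an even number of fully participating clients. The lower bounds assume sufficiently large polynomial dimension.

- We determine the optimal rate when the average loss is convex and individual losses need not be. It is $\widetilde\Theta(\delta D^2/R+LD^2/(KR))$ over all randomized algorithms (Theorems 5.2 and 5.3). Even with many local steps, $\widetilde\Omega(\delta D^2/\varepsilon)$ rounds are necessary.

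- We show that a corrected sign step, or its spectral analogue, attains this rate. On this class, moment estimation and the exchange of optimizer states can improve the worst case by at most a logarithmic factor.

- For convex client losses with $L/\delta$ polynomial in $R$, we prove the lower bound $\widetilde\Omega(\delta D^2/R^{3/2})$ for deterministic algorithms (Theorem 5.4). The separation from Euclidean geometry therefore does not depend on nonconvexity.

## 2 Related Works

**Drift Compensation under Similarity.** Arjevani & Shamir (2015) obtained communication lower bounds by dividing the links of Nesterov's quadratic chain between two clients. Woodworth et al. (2020) developed this approach for heterogeneous stochastic problems. Kovalev et al. (2022) and Jiang et al. (2024) attain the matching Euclidean rate. Euclidean acceleration also holds with nonconvex clients if their average is strongly convex (Tian et al., 2022; Lin et al., 2023). Tovmasyan et al. (2026) give sharp rates for `SCAFFOLD` under similarity.

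**Adaptive and Non-Euclidean Optimizers.** Sign and orthogonalized updates with weight decay are Frank–Wolfe steps (Pethick et al., 2025). Takezawa et al. (2025) and Pan et al. (2026) study corrected local updates in general norms. Our upper bound applies the inexact Frank–Wolfe argument of Jaggi (2013) to an update of this kind. Xie et al. (2025) show that centralized adaptive methods accelerate under a stronger condition, in which one fixed preconditioner dominates every Hessian. We make no such assumption.

**Lower Bounds in the $\ell_\infty$ Norm.** We use the shifted maximum of Nemirovski (1994), the idea of local smoothing from Guzmán & Nemirovski (2015), and random hidden directions as in Diakonikolas & Guzmán (2020). These works account for the term $LD^2/(KR)$, whose short proof we include for completeness. Making a function flat near hidden subspaces goes back to Woodworth & Srebro (2016). To our knowledge, both lower bounds involving $\delta$ are new.

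## 3 Background and Preliminaries

**System Model.** An even number $n\ge2$ of clients solve

$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal X=\{x:\|x\|\le D\}. \tag{1}$$

The norm is either the $\ell_\infty$ norm on $\mathbb R^d$ or the spectral norm on $\mathbb R^{d\times d}$. Its dual $\|\cdot\|_*$ is the $\ell_1$ or nuclear norm. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathcal X$ from $\|\cdot\|$ to $\|\cdot\|_*$. We write $f^*$ for the optimal value.

**Algorithms.** There are $R$ rounds. In each round, client $i$ evaluates $\nabla f_i$ at up to $K$ successive points of $\mathcal X$. A query may depend on all information from earlier rounds and on that client's answers in the current round. All information is shared when the round ends. The output $\hat x\in\mathcal X$ may be any function of the transcript.

Message sizes and computation are unrestricted. The model therefore allows arbitrary control variates and preconditioners at the clients or the server.

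**Notation.** The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. We write $|\cdot|$ for the Euclidean norm. The map $\Pi_j$ keeps the first $j$ coordinates of a vector and sets the others to zero.

## 4 Design of the Algorithm and the Hard Instances

### 4.1 Motivation and Challenges

**Why Is a New Instance Needed?** Set $v_0=1$ and call $\mu_j=v_{j-1}-v_j$ the $j$th *link*, for $j\le k$. The standard instance gives one client $\sum_{j\text{ odd}}\mu_j^2$ and the other $\sum_{j\text{ even}}\mu_j^2$. Each round reveals one coordinate, and the error stays of order $1/k$ until the last is revealed.

The two Hessians differ on all $k$ links at once, so $\delta$ is of order $k$ in the $\ell_\infty$ norm. This gives only $\delta/k^2$. To improve the bound, the clients must share most of their curvature while still needing each other to make progress.

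### 4.2 Corrected Local Sign Steps

**Key Idea.** As in `FAdamGC`, the correction enters before the nonlinear update. Here it is recomputed at the global model in every iteration.

---

**Algorithm 1: Corrected local sign steps**

**Input:** $x^{(1)}\in\mathcal X$ and $T=\lfloor R/2\rfloor$.

For $t=1,\dots,T$:

1. Each client sends $y_i=\nabla f_i(x^{(t)})$. The server returns $y=\frac1n\sum_i y_i$.
2. Each client sets $x_i=x^{(t)}$. For $s=(t-1)K,\dots,tK-1$, it computes
$$\hat g_i=\nabla f_i(x_i)+y-y_i,\qquad u_i\in\arg\min_{u\in\mathcal X}\langle \hat g_i,u\rangle,\qquad x_i\leftarrow x_i+\tfrac{2}{s+2}(u_i-x_i).$$
3. The server sets $x^{(t+1)}=\frac1n\sum_i x_i$.

**Output:** $x^{(T+1)}$.

---

In the $\ell_\infty$ norm, $u_i=-D\,\mathrm{sign}(\hat g_i)$. The local update is then Adam with $\beta_1=\beta_2=\epsilon=0$ and decoupled weight decay. In the spectral norm, $u_i$ is $-D$ times the orthogonalized gradient.

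## 5 Convergence Analysis

The proofs are given in Appendices A–D.

**Assumption 5.1** (Loss Functions). The average $f$ is convex on $\mathcal X$. Each $f_i$ is $L$-smooth, and each $f_i-f$ is $\delta$-smooth, where $0\le\delta\le2L$.

The differences $\nabla f_i-\nabla f$ may be arbitrarily large. The case $\delta=2L$ imposes no similarity.

**Theorem 5.2.** *Under Assumption 5.1 and for $R\ge2$, Algorithm 1 uses at most $R$ rounds and satisfies*

$$f(\hat x)-f^*\le \frac{96\,\delta D^2}{R}+\frac{24\,LD^2}{KR}.$$

**Theorem 5.3.** *Let $0\le\delta\le 2L$ and $d\ge C(KR)^3\log(2nKR)$. For every randomized algorithm, there are losses satisfying Assumption 5.1 for which*

$$\mathbb E f(\hat x)-f^*\ge c\left(\frac{\delta D^2}{R\log(R+1)}+\frac{LD^2}{KR\log(KR+1)}\right).$$

*The bound with only the first term already holds for $d\ge CR^3\log(2nKR)$.*

**Novelty in the Proof.** We start from a smoothed maximum and cancel its dependence on the next hidden coordinate for half of the clients. The other half receive the opposite perturbation, so the average is unchanged. The two halves alternate from one coordinate to the next. At any point, at most one perturbation is active. Their sum is therefore as smooth as a single one.

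**Remark.** Up to logarithms, local steps improve the optimal error by the factor $\min\{K,L/\delta\}$. Algorithm 1 obtains this improvement without knowing $L$ or $\delta$.

The instance behind the first term has nonconvex client losses. The next result removes that feature.

**Theorem 5.4.** *Let $\delta>0$, $L\ge\delta(2R)^C$ and $d\ge CnKR^2$. For every deterministic algorithm, there are losses satisfying Assumption 5.1, each convex on $\mathcal X$, for which*

$$f(\hat x)-f^*\ge \frac{c\,\delta D^2}{R^{3/2}\log^8(R+1)}.$$

**Novelty in the Proof.** We group the chain into $m\asymp\sqrt R$ windows of $2m$ links. In each window, a client pays the squared *sum* of its links, divided by $m$. The two clients' quadratics nearly cancel, leaving dissimilarity $O(1)$ per window.

Such a quadratic would reveal its whole window at once. A small convex patch prevents this, at a dissimilarity cost of $\widetilde O(m)$. We reduce the weight of each patch as later windows become active, so the weights have a polylogarithmic sum. The curvature of the later windows keeps the resulting function convex. The total dissimilarity is $\widetilde O(m)$, while the error remains of order $1/m^2$.

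**Remark.** For polynomial $n$ and $K$, the dimension is polynomial in $R$. Theorem 5.4 thus also excludes a deterministic rate of $\delta D^2\,\mathrm{polylog}(d)/R^2$ with polynomially many local steps.

Table 1: Communication terms with sufficiently many local steps, omitting $D^2$ and logarithms.

| Geometry | Convexity | Upper bound | Lower bound |
|---|---|---|---|
| Euclidean | Every client | $\delta/R^2$ (Kovalev et al., 2022) | $\delta/R^2$ (Arjevani & Shamir, 2015; span-type methods) |
| $\ell_\infty$, spectral | Average | $\delta/R$ (Thm. 5.2) | $\delta/R$ (Thm. 5.3; randomized) |
| $\ell_\infty$, spectral | Every client | $\delta/R$ (Thm. 5.2) | $\delta/R^{3/2}$ (Thm. 5.4; deterministic) |

## 6 Conclusion

In the $\ell_\infty$ and spectral norms, gradient correction still replaces smoothness by dissimilarity in the communication cost. In high dimension, however, it cannot deliver the accelerated Euclidean rate. When only the average is assumed convex, corrected sign steps are optimal up to a logarithm.

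For convex clients, our bounds do not match: they place the deterministic exponent between $1$ and $3/2$. Finding that exponent and extending Theorem 5.4 to randomized algorithms remain open. All of these are worst-case statements, and second moments may still help on more structured problems.

# Appendix

By rescaling, we take $D=1$. Fix a smooth nondecreasing function $\theta$ that vanishes exactly on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Since $\theta\ge0$ and $\theta''$ is bounded, $(\theta')^2\lesssim\theta$.

## A Analysis of Algorithm 1 (Theorem 5.2)

*Proof.* Consider step $s$ of one client in iteration $t$. For $t\ge2$, the step sizes of this iteration sum to at most $2/(t-1)\le4/t$. Since $\mathcal X$ has diameter $2$, we have $\|x_i-x^{(t)}\|\le8/t$ for every $t\ge1$. Similarity gives

$$\|\hat g_i-\nabla f(x_i)\|_*\le 8\delta/t.$$

Let $\Delta_s=f(x_i)-f^*$ and $\gamma=2/(s+2)$. Convexity of $f$ and the choice of $u_i$ imply

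$$\langle\nabla f(x_i),u_i-x_i\rangle\le-\Delta_s+16\delta/t.$$

By smoothness, $\Delta_{s+1}\le(1-\gamma)\Delta_s+16\gamma\delta/t+2L\gamma^2$. Multiplying by $(s+1)(s+2)$ and using $s+1\le tK$ gives

$$(s+1)(s+2)\Delta_{s+1}\le s(s+1)\Delta_s+32\delta K+8L.$$

Average this over clients. By Jensen's inequality, server aggregation does not increase the mean error. Summing over all $KT$ steps yields $f(\hat x)-f^*\le32\delta/T+8L/(KT)$. Finally, $T\ge R/3$. $\square$

## B Reduction to Chain Functions

We say that $F:[-1,1]^k\to\mathbb R$ has a *cut at $j$ with margin $\eta\ge0$* if

$$\nabla F(v)=\Pi_j\nabla F(\Pi_jv)\quad\text{whenever } |v_l|\le\eta\text{ for all }l>j.$$

Fix $k$ disjoint blocks of $B$ coordinates in $\mathbb R^d$. Let $s_j$ be supported on block $j$, with $\|s_j\|_1=1$, and put $v(x)=(\langle s_j,x\rangle)_{j\le k}$. This map is nonexpansive in $\ell_\infty$ and sends the unit cube onto $[-1,1]^k$. Composition with it preserves convexity, minimum values and upper bounds on smoothness.

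For the spectral norm, first apply $X\mapsto\operatorname{diag}X$. This map is also nonexpansive, and it sends the spectral unit ball onto the cube. It therefore suffices to treat $\ell_\infty$.

**Lemma B.1.** *Let $k>R$. Among $0\le j<k$, suppose that $F_1$ has cuts at all odd $j$ and $F_2$ has cuts at all even $j$, with margin $\eta$. Give $F_1\circ v$ to half of the clients and $F_2\circ v$ to the others.*

1. *If $\eta>0$ and $B\ge2\eta^{-2}\log(4k(nKR+1))$, then for every randomized algorithm some choice of the $s_j$ gives $|v_k(\hat x)|\le\eta$ with probability at least $1/2$.*
2. *If $B\ge nKR+2$, then for every deterministic algorithm some choice gives $v_k(\hat x)=0$.*

*Proof.* In round $r$, assign *level* $r$ to the clients whose function index has the parity of $r$. Assign level $r-1$ to the others. Each client's level is a cut of its function.

Consider an ideal run in which a query $x$ of level $j$ to $F_i$ is answered by

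$$\sum_{l\le j}\partial_lF_i(\Pi_jv(x))\,s_l.$$

Queries of level $j$ then depend only on $s_1,\dots,s_j$ and the algorithm's randomness. The same holds for the output, to which we assign level $R$. If every point of level $j$ satisfies $|v_l|\le\eta$ for all $l>j$, the ideal and true runs coincide.

For part 1, take the entries of each $s_l$ on its block to be independent uniform signs divided by $B$. By Hoeffding's inequality, each required bound fails in the ideal run with probability at most $2e^{-B\eta^2/2}$. There are at most $k(nKR+1)$ such bounds. A union bound, followed by averaging over the $s_l$, proves the claim.

For part 2, choose the vectors during the ideal run. In round $r$, first simulate the clients of level $r-1$. Next choose $s_r$ orthogonal to all queries made so far, and then simulate the other clients. After round $R$, choose the remaining vectors orthogonal to all queries and to $\hat x$. Each choice has fewer than $B$ linear constraints, so it is possible. $\square$

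## C Lower Bound for a Convex Average (Theorem 5.3)

*Proof.* For $k\ge3$, let $\eta=1/(16k)$ and $q=1+1/\log k$. With $y$ ranging over the probability simplex, define

$$g(v)=\max_y\Big\{\sum_{j=1}^ky_j(v_j-8\eta j)-\frac\eta2\|y\|_q^2\Big\}.$$

This function is convex, and its gradient is the maximizer. The function $\frac12\|y\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$, and $\|\cdot\|_1\le e\|\cdot\|_q$. Hence $g$ is $O(k\log k)$-smooth in $\ell_\infty$.

On the simplex, the partial derivatives of $\frac12\|y\|_q^2$ lie in $[0,1]$. It follows that

$$l<j\ \text{ and }\ v_l>v_j-7\eta\quad\Longrightarrow\quad\partial_jg(v)=0. \tag{2}$$

Indeed, if $y_j>0$, moving mass from $j$ to $l$ would increase the objective. Testing the last vertex of the simplex and using $g(-\mathbf 1)\le-1-8\eta$ also gives

$$|v_k|\le\eta\quad\Longrightarrow\quad g(v)-g(-\mathbf 1)\ge\tfrac12. \tag{3}$$

**The client losses.** Take $k=R+2$ and put $\rho(t)=t\,\theta(|t|/\eta)$. Then $\rho(t)=0$ for $|t|\le\eta$, and $\rho(t)=t$ for $|t|\ge2\eta$. Also $|\rho(t)|\le|t|$, $|\rho'|\lesssim1$ and $|\rho''|\lesssim1/\eta$. Define

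$$b_j(v)=g(v)-g(v_1,\dots,\rho(v_j),\dots,v_k),\qquad h=\sum_{j=1}^k(-1)^jb_j,$$

and set $F_1=g-h$ and $F_2=g+h$. Their average is $g$.

**Similarity.** Each $b_j$ is $O(k\log k)$-smooth, by the chain rule and $\|\nabla g\|_1=1$. Fix $v$, and let $j^*$ be the first index with $|v_j|\le2\eta$, if one exists.

If $|v_j|>2\eta$, then $b_j$ vanishes near $v$. If $|v_j|\le2\eta$ and $j>j^*$, it also vanishes near $v$, by (2) with $l=j^*$. Thus $h$ locally equals $0$ or $\pm b_{j^*}$. Consequently, $h$ is $O(k\log k)$-smooth.

**Cuts.** Suppose that $j<k$ and $|v_l|\le\eta$ for all $l>j$. Let $F=F_1$ if $j$ is odd, and $F=F_2$ otherwise. We have $j^*\le j+1$, and $\Pi_jv$ has the same $j^*$.

- If $j^*\le j$, then by (2) neither $g$ nor $b_{j^*}$ changes when the coordinates after $j$ are set to zero.
- If $j^*=j+1$, then $F(v)=g(v)-b_{j+1}(v)$. This is the value of $g$ with $v_{j+1}$ set to zero. By (2), it equals $g(\Pi_jv)$.

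In both cases $F(v)=F(\Pi_jv)$. Differentiating this identity shows that $j$ is a cut with margin $\eta$.

Multiply $F_1$ and $F_2$ by $c\delta/(k\log k)$. Assumption 5.1 then holds for small enough $c$. Lemma B.1 and (3) give the first term of the theorem, in dimension $kB\lesssim R^3\log(2nKR)$.

**The second term.** Take $k=KR+2$ and give every client the function $cLg/(k\log k)$. By (2), $\nabla g(v)=\Pi_t\nabla g(\Pi_tv)$ whenever $|v_l|\le\eta$ for all $l\ge t$.

In an ideal run, answer each client's $t$th query using $\Pi_tv$, for $t\le KR$. That query depends only on $s_1,\dots,s_{t-1}$, and the output depends only on $s_1,\dots,s_{KR}$. The union bound in Lemma B.1 applies unchanged. Together with (3), it gives the second term. The larger of the two bounds is at least half their sum. $\square$

## D Lower Bound for Convex Clients (Theorem 5.4)

*Proof.* Let $m=\max\{m_0,\lceil\sqrt R\rceil\}$ and set

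$$k=2m^2,\qquad \ell=\log k,\qquad p=2\lceil\log_2k\rceil,\qquad H=k^{-4},\qquad \alpha=c_0/\ell^4.$$

We choose a small absolute constant $c_0\le1/3$ in Step 5. We then take the absolute constant $m_0$ sufficiently large. In particular, $1/\alpha\le k$. Constants hidden by $\lesssim$ in Steps 2–5 do not depend on $c_0$.

**Step 1: Construction and cuts.** Put $v_0=1$ and $\mu_j=v_{j-1}-v_j$. For $a=1,\dots,m$, window $a$ consists of links $2m(a-1)+1,\dots,2ma$. It involves the coordinates

$$v^a=(v_{2m(a-1)},\dots,v_{2ma}).$$

Client type 1 owns the odd links, and type 2 owns the even links. Fix a type $i$, and let $e_a\in\mathbb R^m$ list its links in window $a$.

Let $Q(e)=(\sum_le_l)^2/m$, and let $\psi$ be the patch from Lemma D.1 below. Write $Q_a=Q(e_a)$ and $\psi_a=\psi(e_a)$. Define

$$A_a=Q_a+\psi_a+H^2|v^a|^2,\qquad T_a=\Big(\sum_{b\ge a}A_b^p\Big)^{1/p},$$

$$\chi_a=(A_a/T_a)^{p-1},\qquad \kappa_a=\theta(\|v^a\|_p/H),$$

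$$\Phi_i=\sum_a\kappa_aQ_a+W_i,\qquad W_i=\sum_a\kappa_a\chi_a\psi_a. \tag{4}$$

Terms with $\kappa_a=0$ are taken to be zero. The factors $\kappa_a$ are the same for both types. Call a window *on* if $\|v^a\|_p>H$, and *high* if $\|v^a\|_p>2H$. Since $A_a\ge H^4$ on the support of $\kappa_a$, the function $\Phi_i$ has a Lipschitz gradient on the cube.

Suppose that type $i$ does not own link $j+1$, and that $v_l=0$ for all $l>j$. Every owned link involving such a coordinate is then zero. By Lemma D.1(c), each $Q_a+\psi_a$ has zero partial derivatives in these coordinates. The same follows for $A_a$ and $\kappa_a$, and for $\chi_a$ wherever $A_a>0$.

If a window is on and contains one of these coordinates, all later windows vanish. Then $\chi_a=1$, so the derivatives of $Q_a$ and $\chi_a\psi_a$ in these coordinates cancel. Hence $\Phi_1$ has odd cuts and $\Phi_2$ has even cuts, with margin $0$.

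**Step 2: The patches have small total weight.** Let $r_a=(A_a/T_a)^p$, and let $a_0$ be the last window that is on. For $a<a_0$,

$$r_a=1-(T_{a+1}/T_a)^p\le p\log(T_a/T_{a+1}).$$

We have $T_1\lesssim m/\alpha$ and $T_{a_0}\ge H^4$. Telescoping gives $\sum_{a\le a_0}r_a\lesssim\ell^2$. Considering separately $r_a\ge1/m$ and $r_a<1/m$ shows that $\chi_a=r_a^{1-1/p}\le2r_a+2/m$. Therefore

$$\sum_{a\text{ on}}\chi_a\lesssim\ell^2. \tag{5}$$

**Step 3: Second derivatives.** For a function with a Lipschitz gradient, it suffices to bound the Hessian almost everywhere. We may thus assume that all $A_a$ are positive and all derivatives below exist.

Dots denote derivatives in a direction $u$, with $u_0=0$. For a positive function $\phi$, write

$$\mathcal D(\phi)=|\ddot\phi|+\dot\phi^2/\phi.$$

Differentiation and Cauchy–Schwarz give

$$\mathcal D(\phi+\xi)\le\mathcal D(\phi)+\mathcal D(\xi),\qquad \mathcal D(\phi\xi)\lesssim\phi\,\mathcal D(\xi)+\xi\,\mathcal D(\phi),$$

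$$\mathcal D(\phi^s)\lesssim(1+s^2)\phi^{s-1}\mathcal D(\phi).$$

If $\phi$ is convex and positively homogeneous of degree two, then $\dot\phi^2\le2\phi\ddot\phi$. This follows from Euler's identity and Cauchy–Schwarz for the Hessian. It applies to $\psi_a$ and $A_a$ as functions of $v^a$. In particular, $\mathcal D(A_a)\le3\ddot A_a$.

Apply these rules to $\chi_a=A_a^{p-1}(\sum_{b\ge a}A_b^p)^{-1+1/p}$. Using $A_a\le T_a$, we obtain

$$A_a\mathcal D(\chi_a)\lesssim p^2\chi_a\Big(\ddot A_a+\sum_{b\ge a}\pi_{ab}\ddot A_b\Big),\qquad \pi_{ab}=(A_b/T_a)^{p-1}. \tag{6}$$

Here $\pi_{ab}\le\chi_b$. Hölder's inequality also gives $\sum_{b\ge a}\pi_{ab}\le m^{1/p}\le2$.

The first two derivatives of $\|v^a\|_p$ are bounded by $\|u^a\|_p$ and $(p-1)\|u^a\|_p^2/\|v^a\|_p$. Moreover, $\|u^a\|_p\le2\|u^a\|_\infty$. For windows that are on, this yields

$$|\dot\kappa_a|\lesssim\|u^a\|_\infty/H,\qquad \mathcal D(\kappa_a)\lesssim p\|u^a\|_\infty^2/H^2. \tag{7}$$

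Both left-hand sides vanish on high windows. All other windows satisfy $\|v^a\|_\infty\le2H$. Lemma D.1(b) now gives

$$\ddot\psi_a\le\ddot A_a\lesssim\frac m\alpha\|u^a\|_\infty^2,\qquad \psi_a\mathcal D(\kappa_a)\lesssim\frac{pm}\alpha\|u^a\|_\infty^2,\qquad |(\kappa_aQ_a)^{\cdot\cdot}|\lesssim pm\|u^a\|_\infty^2. \tag{8}$$

Finally, let $\omega_a=\kappa_a\chi_a$ and $Z=\sum_a\omega_a\ddot\psi_a\ge0$. From $\dot\psi_a^2\le2\psi_a\ddot\psi_a$,

$$2|\dot\omega_a\dot\psi_a|\le\tfrac12\omega_a\ddot\psi_a+4\psi_a\dot\omega_a^2/\omega_a.$$

Differentiating $W_i$ twice therefore gives

$$|\ddot W_i-Z|\le\frac Z2+C\sum_{a\text{ on}}\psi_a\big(\mathcal D(\chi_a)+\chi_a\mathcal D(\kappa_a)\big). \tag{9}$$

**Step 4: Similarity.** Let $\|u\|_\infty\le1$. Combining $\psi_a\le A_a$ with (5), (6), (8) and (9) gives $|\ddot W_i|\lesssim m\ell^4/\alpha$.

The difference between the two types' values of $Q_a$ is $M_aS_a/m$. Here $M_a$ is the sum of all links in the window, and $S_a$ is their alternating sum. Both are linear in $v^a$. The first sum telescopes, so

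$$|M_a|\le2\|v^a\|_\infty,\qquad |S_a|\le4m\|v^a\|_\infty.$$

By (7), the second derivative of $\kappa_aM_aS_a/m$ is $O(p)$. Summing over windows gives

$$|\ddot\Phi_1-\ddot\Phi_2|\lesssim mp+m\ell^4/\alpha\lesssim m\ell^8/c_0. \tag{10}$$

By polarization, $\Phi_1-\Phi_2$ is $O(m\ell^8/c_0)$-smooth. For large $m_0$, the same estimates give the crude global bound

$$\ddot\Phi_i\ge-k^2|u|^2. \tag{11}$$

**Step 5: Approximate convexity near nonincreasing vectors.** Put $\zeta=\alpha H^2/(3\sqrt m)$, and suppose that $\mu_j>-3\zeta$ for every $j$. The negative part of $e_a$ then satisfies $|e_a^-|^2\le\alpha^2H^4$. By Lemma D.1(d), $\psi_a\le3\alpha A_a$ for every window that is on.

Define

$$Y=\sum_{a\text{ high}}(\ddot Q_a+\chi_a\ddot\psi_a)\ge0,\qquad U=\sum_{a\text{ not high}}|u^a|^2.$$

Using (5), (6) and $\pi_{ab}\le\chi_b\le1$, we have

$$\sum_{a\text{ on}}\psi_a\mathcal D(\chi_a)\lesssim\alpha p^2\ell^2\sum_b\chi_b\ddot A_b\lesssim c_0\Big(Y+\frac m\alpha U+H^2|u|^2\Big).$$

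Substitute this into (9). Apply (8) to the windows that are not high, recalling that $\kappa_a$ is constant on high windows. This gives

$$\ddot\Phi_i\ge\Big(\frac12-Cc_0\Big)Y-\frac{Cpm}\alpha U-CH^2|u|^2.$$

Fix $c_0$ so that $Cc_0\le1/2$. For large $m_0$, we have $Cpm/\alpha\le k$ and $CH\le1$. Each coordinate belongs to at most two windows, so

$$\ddot\Phi_i\ge-2k\sum_{l:\,|v_l|\le2H}u_l^2-H|u|^2. \tag{12}$$

**Step 6: Convexity on the whole cube.** We add two convex functions that are common to all clients. They do not affect similarity. The first is

$$G_0(v)=\sum_{l=1}^k\Big(24kH\sqrt{H^2+v_l^2}+Hv_l^2\Big).$$

The second derivative of $H\sqrt{H^2+t^2}$ is at least $1/12$ for $|t|\le2H$. Thus (12) shows that $\Phi_i+G_0$ has a positive semidefinite Hessian in the region of Step 5.

For the second, let $\varphi(t)=\int_0^{t_+}\min\{s,1\}\,ds$ and define

$$P(v)=\sum_{j=1}^k\Big(\sqrt{v_j^2+\zeta^2}-\zeta-v_{j-1}\Big)_+^2,$$

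$$G_1(v)=\varphi\Big(\frac{k^3+1}{\zeta^2}P(v)+k^2\Big(\sum_{l=1}^kv_l^2-k\Big)\Big).$$

Both $P$ and $G_1$ are convex. If some $\mu_j<-2\zeta$, then $P>\zeta^2$, and the argument of $\varphi$ exceeds $1$. In this region $\ddot G_1\ge2k^2|u|^2$, which compensates for (11).

The two regions cover the cube. Hence

$$F_i=\Phi_i+G_0+G_1$$

is convex on $[-1,1]^k$. If $v_l=0$ for all $l>j$, the partial derivatives of $G_0$, $P$ and $G_1$ in those coordinates vanish. The cuts from Step 1 are therefore preserved. Since $1/\alpha$, $1/H$ and $1/\zeta$ are polynomially bounded in $k$, each $F_i$ is $k^{O(1)}$-smooth.

**Step 7: The error.** At $v=\mathbf 1$, we have $\Phi_i=G_1=0$ and $G_0\le49/k^2$.

Now suppose that $v_k=0$. Then $\sum_aM_a=1$, and $|M_a|\le4H$ on windows that are not high. On each window, the two types' quadratics sum to at least $M_a^2/(2m)$. All other terms are nonnegative, so

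$$\frac{F_1(v)+F_2(v)}2\ge\frac1{4m}\sum_{a\text{ high}}M_a^2\ge\frac{(1-4mH)^2}{2k}.$$

For large $m_0$, the suboptimality of $v$ is at least $1/(4k)$.

Multiply both functions by $c\delta/(m\ell^8)$. By (10), Assumption 5.1 holds for small enough $c$ and $L\ge\delta(2R)^C$. Since $R<k\lesssim R$, Lemma B.1(2) applies in dimension $k(nKR+2)\lesssim nKR^2$. The resulting error is at least $c\delta/(m^3\ell^8)$, which proves the theorem. $\square$

**Lemma D.1.** *Let $0<\alpha\le1/3$. For $e\in\mathbb R^m$ with mean $\bar e$, define*

$$\psi(e)=\max_{\tau\in\mathbb R}\Big\{\frac1\alpha\sum_{l=1}^m\big(\alpha(\bar e+\tau)-e_l\big)_+^2-m\tau^2\Big\}.$$

*Then:*

*(a) $\psi$ is nonnegative, convex and positively homogeneous of degree two;*

*(b) $\psi$ is $(4m/\alpha)$-smooth in $\ell_\infty$, with $\psi(0)=0$ and $\nabla\psi(0)=0$;*

*(c) $\partial_l(Q+\psi)(e)=0$ whenever $e_l=0$;*

*(d) $\psi(e)\le3\alpha Q(e)+3|e^-|^2/\alpha$, where $e^-$ is the negative part of $e$.*

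*Proof.* The objective is convex in $e$ and strongly concave in $\tau$. It is jointly homogeneous and is nonnegative at $\tau=0$. This proves (a).

Let $t=\bar e+\tau$ at the unique maximizer. Stationarity gives $m\tau=\sum_l(\alpha t-e_l)_+$, or equivalently

$$t=\frac1m\sum_l\max\{e_l,\alpha t\}.$$

This equation shows that $t\ge0$ and that $t$ is $1$-Lipschitz in $\|e\|_\infty$. By the envelope theorem,

$$\partial_l(Q+\psi)(e)=2t-\frac2\alpha(\alpha t-e_l)_+=2\min\{t,e_l/\alpha\}.$$

Together with $\partial_lQ=2\bar e$, this proves (b) and (c).

Finally,

$$\big(\alpha(\bar e+\tau)-e_l\big)_+^2\le3\big(\alpha^2\bar e^2+\alpha^2\tau^2+(e_l^-)^2\big).$$

Summing over $l$ and using $3\alpha\le1$ proves (d). $\square$
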